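# The Cost of Standby Workers: Storage Lower Bounds for Supervised Distributed Computing with Opaque Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Augustine, Scheideler and Werthmann, a reliable supervisor that handles no data schedules a graph of $n$ tasks on sampled workers, each of which is adversarial with probability $\beta$. The framework was designed to avoid the logarithmic overhead of quorums. We show that this overhead is unavoidable in the number of workers that must stay available to store outputs. Our lower bounds hold for every constant $\beta\in(0,1)$ and all adaptive randomized schedulers that treat outputs as opaque, which excludes coding across outputs.

If every worker serves one task, a path on which at most $k$ workers are kept between rounds needs $n\exp(n^{\Omega(1/k)})$ expected rounds for $k=o(\log n)$. For $\beta<1/2$, $\exp(O(kn^{1/k}))$ expected rounds suffice. In the same setting, there is a task graph of degree 2 that needs only $w$ stored outputs without faults, but $\exp(n^{\Omega(1)})$ rounds with $cw\log n$ stored outputs, for a constant $c>0$. If workers can be reused but store one output at a time, quorums have optimal storage on this graph, up to lower-order terms, among all schedulers with constant slowdown.

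## 1 Introduction

In a master-worker computation, an intermediate result is safe as soon as the master has accepted it. Supervised distributed computing [1] removes the master's bottleneck by keeping all data away from it. Intermediate results then exist only at the workers, and an adversarial worker can destroy its copy at any time. The standard protection is a quorum of $\Theta(\log n)$ workers per task, which costs at least a logarithmic factor in computation, communication and storage.

For small $\beta$, Augustine, Scheideler and Werthmann [1] reduce the first two overheads to a constant for paths, matrix multiplication and sorting. A follow-up [2] needs only $1+o(1)$ honest executions per task in expectation, for every constant $\beta<1$. Both papers assume that an honest worker stays available for as long as its output is needed. Since volunteers have to stay online during that time, it is natural to ask:

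*Can the overhead in the number of workers on standby be made constant as well?*

A few workers are occasionally all adversarial, but this does not settle the question. The supervisor can recompute lost outputs and keep checkpoints of many different ages. It can also learn: a worker that survives an attack is more likely to be honest, and a worker known to be honest is a perfect checkpoint. A lower bound therefore needs an adversary that attacks repeatedly while revealing very little.

We construct such adversaries. For schedulers that treat outputs as opaque, they show that the logarithmic factor is necessary, and that even a constant-factor saving over quorums can make the runtime exponential.

### 1.1 Supervised computing with bounded storage

A *task graph* is a DAG with $n$ tasks and span $D$, the length of a longest path. Initial tasks read from a source, and the computation terminates once a target has received the outputs of all final tasks. The supervisor, source and target are reliable and store no intermediate outputs. Honest workers and the target can verify the outputs they receive.

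In each round, the supervisor samples any number of new workers, assigns tasks, introduces workers to each other, and collects replies. Each sampled worker is adversarial independently with probability $\beta\in(0,1)$. At the end of the round, the supervisor may *release* workers, whose data is then lost. Its strategy, the *scheduler*, may be adaptive and randomized and may depend on $\beta$. We use two conditions, both met by the general schedulers of [1,2].

- **(O) Opaque outputs.** The output of a task $v$ can be acquired in a round only if a worker stored it at the start of the round or $v$ is executed in that round. Task $v$ can be executed only if the output of each of its predecessors was stored by some worker at the start of the round.
- **(S) Single assignment.** A worker acquires at most one output to store during its lifetime. It keeps that output until it is released or crashes.

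We assume (O) throughout, and (S) everywhere except in Section 4.2. Let $s_t$ be the number of stored outputs, counting copies, at the end of round $t$. A scheduler has *storage* $k$ if $s_t\le k$ always holds, and its *standby time* is $\sum_t s_t$. Outputs held only within a round are free of charge. Logarithms are binary unless stated otherwise.

Our baseline is the *quorum scheduler* for leveled networks. It processes one level per round, assigns $\lceil\log_{1/\beta}(2n)\rceil$ workers to each task, and releases them one round later. With probability at least $1/2$, every task gets an honest worker and the run succeeds. Otherwise it is repeated. For constant $\beta$ and at most $w$ tasks per level, this gives storage $O(w\log n)$, expected runtime $O(D)$ and expected standby time $O(n\log n)$.

In our lower bounds, adversarial workers follow the protocol until they crash. Crashes occur between rounds and may be announced to the supervisor, so better verification cannot help. Our adversaries do not use the random bits of the scheduler or the workers. We therefore fix these bits in the proofs and average over them at the end.

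Both conditions can be relaxed somewhat. A worker that holds a fragment or an encoding of a single output can be counted as storing that output, so our bounds on the number of workers still apply. If a worker may acquire $b$ outputs during its lifetime, for example to keep its inputs, we treat each acquisition as a separate worker that is adversarial independently with probability $\beta/b$. The lower bounds under (S) then hold with $\beta/b$ in place of $\beta$.

### 1.2 Related work

The closest results are in [1,2]. In [1], it is observed that $1/(1-\beta)$ samples are needed on average to find an honest worker. Both papers also limit the values of $\beta$ for which the particular rollback scheduler of [1] is efficient. The scheduler of [2] uses $\Theta(\log n)$ workers per task and keeps each for $O(\log d\log\log n)$ rounds, where $d$ is the degree. We know of no earlier storage lower bound for this framework.

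Condition (O) turns scheduling into a parallel pebble game, in which standby time is the cumulative complexity of Alwen and Serbinenko [3]. Aumann, Bar-Ilan and Feige [4] introduced pebbling with faults and showed that $f$ worst-case faults can force a multiplicative overhead of $\Theta(f)$. Their adversary has a fault budget and may erase any pebble. Ours has no budget but is confined to a hidden random set of pebbles, which creates the problem of learning.

We borrow several ideas. The recursion in Lemma 5 follows Bennett's checkpointing scheme [5]. The halving strategy in Section 4.1 adapts the space lower bound for reversible pebbling by Li and Vitányi [6]. Lemma 2 uses the weighted second moment method known from percolation on trees [7], with a condition resembling spreadness in the sunflower lemma [8]. Lemma 1 rests on the same principle as privacy amplification by subsampling [9].

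Condition (O) is a real restriction. Erasure codes protect data with constant storage overhead [10], and encoded storage can be polynomially cheaper than ordinary pebbling [11]. We make no claim about schedulers that encode several outputs jointly.

### 1.3 Our contributions

For constant $\beta\in(0,1)$ and schedulers satisfying (O) and (S), we prove the following.

- **Paths (Theorem 1).** Linear expected runtime is possible if and only if the storage $k$ is $\Omega(\log n)$. For $\beta<1/2$ and $k\le\log n$, the optimal expected runtime $T$ satisfies $\log\log T=\Theta((\log n)/k+\log\log n)$.
- **Arbitrary DAGs (Theorem 2).** Disjoint paths with $L_1,L_2,\dots$ tasks force an expected standby time of $\Omega(\sum_i L_i\log L_i)$, whatever the runtime.
- **Stencils (Theorem 3).** On an explicit leveled network of degree 2 and width $w=\Theta(n^{1/4})$, storage $cw\log n$ forces $\exp(\Omega(n^{1/8}))$ rounds, for a small constant $c>0$. For a large constant, quorums need $O(D)$ expected rounds.

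Thus the runtime guarantees of [1] for paths and DAGs cannot be combined with a storage overhead of $o(\log n)$, however small the constant $\beta$ is.

We then drop (S) and let workers be reused without limit, storing at most $b$ outputs at a time. On the same network, storage $(1-\delta)w\log_{1/\beta}(w/b)$ still increases the expected runtime and work by a factor of $\Omega((w/b)^\delta/\log w)$ (Theorem 4). For $b=1$, quorums match this threshold, including its leading constant.

## 2 The Case of Path Graphs

Let the task graph be a path $v_1,\dots,v_n$ with $n\ge3$. Without faults, storage 1 suffices.

**Theorem 1.** *Let $k\ge1$ be an integer, and consider schedulers that satisfy (O) and (S) and have storage $k$.*

*(a) For every $\beta\in(0,1)$, there is an adversary under which every such scheduler has expected runtime at least*
$$\frac n{12}\,e^{K/200},\qquad\text{where } K=\Big\lfloor\frac\beta e\,(n/2)^{1/(32k)}\Big\rfloor .$$

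*(b) For every constant $\beta<1/2$, some such scheduler samples at most one worker per round and has expected runtime $\exp(O(kn^{1/k}))$ under every adversary.*

We first limit what the supervisor can learn. Let $X_x$ be independent bits with mean $q$. Let $\xi_a$ be further independent bits with mean $\varepsilon=1/(J+1)$, where $J\ge1$ is an integer, and note that $1/e\le(1-\varepsilon)^J\le1/2$. We call an index $a$ a *trap* and $\xi_a$ its *coin*. A *test* consists of a trap $a$ and a finite set $A$. It is *positive* if $\xi_a=1$ and $X_x=1$ for all $x\in A$, and *negative* otherwise.

**Lemma 1.** *Let $E$ be an event of positive probability that prescribes the results of finitely many tests, and let $U$ be a finite set. Suppose that, for each $x\in U$, the tests containing $x$ belong to at most $J$ traps, and all results prescribed for these traps are negative. Then, given $E$, the bits $(X_x)_{x\in U}$ stochastically dominate independent bits with mean $q/e$.*

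*Proof.* Fix $x\in U$ and the values of all other bits $X_y$. Given $X_x$ as well, the probability of $E$ is a product with one factor per trap. At most $J$ factors depend on $X_x$, and each of them equals $1$ or $1-\varepsilon$. Changing $X_x$ from 0 to 1 therefore multiplies the probability of $E$ by at least $1/e$. By Bayes' rule,
$$\Pr[X_x=1\mid E,\ (X_y)_{y\ne x}]\ \ge\ \frac{q/e}{q/e+1-q}\ \ge\ \frac qe .$$
Revealing the bits of $U$ one at a time gives the claim. ∎

Next, we show that a history with little storage can be attacked at many time scales. Let $N=2^J$. A *block of height* $j\in\{0,\dots,J\}$ is a set $\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,N\}$. We write $B_j(s)$ for the block of height $j$ that contains $s$.

Consider tokens that each carry a *stamp* in $\{1,\dots,N\}$. Let $S_1,\dots,S_N$ be sets of at most $k$ tokens such that the tokens in $S_s$ have stamps at most $s$. Mark every token independently with probability $p$. A block $B$ of height at least 1 is *weak* if the following event has probability at least $1/28$: for some $s$ in the second half of $B$, all tokens of $S_s$ with stamps in $B$ are marked. A number is *exposed* if it lies in the first half of at least $J/4$ weak blocks.

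**Lemma 2.** *If $p^{-32k}\le N$, then at least $N/6$ numbers are exposed.*

*Proof.* Let $\lambda=16k/J$, so that $p^{-\lambda}\le\sqrt2$. Let $c_i(s)$ count the tokens of $S_s$ with stamps in $B_i(s)\setminus B_{i-1}(s)$, where $B_{-1}(s)=\emptyset$. For $j\ge1$, call the pair $(s,j)$ *light* if
$$c_i(s)+\dots+c_j(s)\le\lambda(j-i+1)\qquad\text{for all }0\le i\le j,$$
and *heavy* otherwise.

Fix $s$. Take the largest $j$ with $(s,j)$ heavy, pick an interval $[i,j]$ that violates the inequality, and continue below $i$. This covers all heavy heights by disjoint intervals with at most $k/\lambda=J/16$ elements in total. Hence there are at most $NJ/16$ heavy pairs.

Let $B$ have height $j\ge1$, and let $\Lambda$ be the set of $s$ in its second half for which $(s,j)$ is light. We claim that $B$ is weak if $|\Lambda|\ge2^j/4$. Let $A_s$ be the set of tokens of $S_s$ with stamps in $B$, and define
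$$Y=\sum_{s\in\Lambda}p^{-|A_s|}\,\mathbf 1[\text{all tokens of }A_s\text{ are marked}].$$
Then $\mathbb E[Y]=|\Lambda|$ and $\mathbb E[Y^2]=\sum_{s,s'\in\Lambda}p^{-|A_s\cap A_{s'}|}$.

Fix $s\in\Lambda$. For $s'\le s$ in $\Lambda$, let $i<j$ be the height of the smallest block containing both numbers. At most $2^i$ numbers $s'$ give the same $i$. Tokens in $A_s\cap A_{s'}$ have stamps at most $s'$, hence outside $B_{i-1}(s)$. Since $(s,j)$ is light, there are at most $\lambda(j-i+1)$ of them. Thus
$$\mathbb E[Y^2]\le2|\Lambda|\sum_{i=0}^{j-1}2^i\,2^{(j-i+1)/2}\le7\cdot2^j|\Lambda|\le28|\Lambda|^2 .$$
It follows that $\Pr[Y>0]\ge\mathbb E[Y]^2/\mathbb E[Y^2]\ge1/28$, as claimed.

A block $B$ that is not weak therefore accounts for more than $|B|/4$ heavy pairs. The sizes of these blocks sum to at most $NJ/4$, while the sizes of all blocks of heights $1,\dots,J$ sum to $NJ$. So the first halves of the weak blocks have total size at least $3NJ/8$. If a fraction $f$ of the numbers is exposed, then $f+(1-f)/4\ge3/8$, which gives $f\ge1/6$. ∎

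We combine the two lemmas in an *erasure game* with parameters $(N,k,\beta)$, where $N=2^J\ge2$ and $k\ge1$ is real. In each *step*, a player adds new tokens and discards tokens so that it holds at most $k$. Each token is independently *corrupt* with probability $\beta$.

After step $t$, the adversary may choose an unerased step $t_0\le t$ and *erase* the steps $t_0,\dots,t$. This is allowed if all held tokens that were added in these steps are corrupt, and it removes those tokens. The player observes only the erasures and may quit at any time. It *wins*, and the game ends, when $N$ steps are unerased after the adversary's move. Let $T$ be the number of steps played.

**Lemma 3.** *Let $K\ge1$ be an integer with $(eK/\beta)^{32k}\le N$. There is an adversary against which every player satisfies*
$$\mathbb E[T]\ge\frac N6\,e^{K/200}\,\Pr[\text{win}].$$

*Proof.* We may assume that the player is deterministic.

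*The adversary.* Every token receives each of $K$ colors independently with probability $q=\beta/K$. A token gets some color with probability at most $\beta$, so this can be arranged so that only corrupt tokens are colored.

The *stamp* of a step is the number of unerased steps just after it is played, and tokens inherit the stamp of the step that adds them. There is a trap $(t_0,j,c)$ for every step $t_0$, height $j\ge1$ and color $c$. Its tests use the bits that indicate color $c$.

After a step with stamp $s$, the adversary considers every $j$ for which $s$ lies in the second half of $B_j(s)$. Let $t_0$ be the unerased step with stamp $\min B_j(s)$. For every color $c$, it tests the trap $(t_0,j,c)$ on the set of held tokens with stamps in $B_j(s)$. If any test is positive, it erases from the earliest $t_0$ that has a positive test. This move is legal because the tokens concerned are colored.

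*Special traps.* Fix a step number $t$, and suppose that step $t$ has stamp $s$. Call $(t_0,j,c)$ *special* if $s$ lies in the first half of $B=B_j(s)$ and $t_0$ is the step with stamp $\min B$ that is unerased at time $t$.

A special trap is not tested before step $t+1$. Otherwise, the stamps would have reached the second half of $B$ after step $t_0$ and then returned to the first half. The erasure responsible for the return belongs to a block that meets both halves of $B$. Such a block contains $B$, so $t_0$ would have been erased.

*A fixed transcript.* The *transcript*, that is, the sequence of test results, determines the whole play. Consider a winning transcript $\tau$ of positive probability, and call its $N$ unerased steps *final*. Every step that is unerased at the time of a final step is itself final. Let $S_s$ be the set of tokens held after the final step with stamp $s$. By Lemma 2 with $p=q/e$, at least $N/6$ final steps have exposed stamps.

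Let $W_t$ be the set of such transcripts in which step $t$ is final and has an exposed stamp. For $\tau\in W_t$, every special trap has a final step $t_0$, so all its tests in $\tau$ are negative. Regard the tests of $\tau$ as a fixed list. Let $E_\tau$ be the event that the listed tests of non-special traps have their listed results. Then $\tau$ occurs exactly if $E_\tau$ holds and all listed tests of special traps are negative.

Condition on $E_\tau$. Different colors remain independent, and the coins of the special traps are still independent of everything else. A token added in a final step with stamp $s$ occurs only in tests of traps $(t_0,j,c)$ in which $t_0$ is the final step with stamp $\min B_j(s)$. These are at most $J$ traps per color, and all their tests are negative because $t_0$ is final. By Lemma 1, each color dominates an independent marking of these tokens with probability $p$.

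Fix a color. At least $J/4$ of its special traps belong to weak blocks. With probability at least $1-(1-\varepsilon)^{J/4}\ge1-2^{-1/4}>1/7$, one of them has coin 1. Let $B$ be the block of the first such trap. For each $s$ in the second half of $B$, the list contains a test of this trap on the tokens of $S_s$ with stamps in $B$. One of these tests is positive with probability at least $1/28$. Multiplying over the colors gives
$$\Pr[\tau]\le(1-1/196)^K\Pr[E_\tau]\le e^{-K/200}\Pr[E_\tau].\tag{1}$$

*Summing over transcripts.* Each $E_\tau$ prescribes all tests before step $t$, so it implies $T\ge t$. Moreover, the events $E_\tau$ with $\tau\in W_t$ are disjoint. To see this, consider the first test on whose result two such transcripts differ. If it precedes step $t+1$, it is special in neither transcript. If it comes later, both transcripts have the same special traps. The test is positive in one of them, so again it is not special. The two events therefore prescribe different results for it.

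By (1), $\Pr[W_t]\le e^{-K/200}\Pr[T\ge t]$. Summing over $t$ yields
$$\frac N6\Pr[\text{win}]\le\sum_t\Pr[W_t]\le e^{-K/200}\,\mathbb E[T].\qquad∎$$

To transfer this bound to scheduling, let $P=(v_1,\dots,v_L)$ be a path in any task graph. A *$P$-worker* is a worker that currently stores the output of a task of $P$. Suppose that, after round $t$ and the crashes following it, no $P$-worker acquired its output in the rounds $t_0,\dots,t$. From then on, we call these rounds *void*.

**Lemma 4.** *When $v_L$ is executed, at least $L-1$ earlier rounds are not void.*

*Proof.* We show by induction that, as long as a worker stores an output of $v_i$ acquired in round $t$, at least $i$ of the rounds $1,\dots,t$ are not void. For $i>1$, condition (O) implies that the output of $v_i$ or $v_{i-1}$ was stored at the start of round $t$. This gives $i-1$ earlier rounds that are not void, and round $t$ is one more. None of these rounds can become void while the worker stores its output. For $L>1$, executing $v_L$ requires a stored output of $v_{L-1}$. ∎

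*Proof of Theorem 1(a).* The runtime is always at least $n$, so assume $K\ge1$. We may also assume that the computation terminates with probability 1.

Let $N\ge n/2$ be the largest power of two that is at most $n-1$. Play the erasure game with rounds as steps and storing workers as tokens, crashing the workers that an erasure removes. Erased rounds are void, so by Lemma 4 the computation cannot terminate before the game is won. Lemma 3 gives the bound. ∎

We turn to the upper bound, in which adversarial workers may behave arbitrarily.

**Lemma 5.** *For constant $\beta<1/2$, storage $k$ and one sample per round suffice for an expected runtime of $\exp(O(kn^{1/k}))$.*

*Proof.* Let $m=\lceil n^{1/k}\rceil$, and pad the path with forwarding tasks to length $m^k$. Set $\theta=\beta/(1-\beta)<1$ and $\gamma=(1-\theta)/4$. Choose $\ell=O(m)$ with $\theta^\ell\le\gamma^m$, and let $g=\gamma^m(1-\beta)^\ell$. An honest worker replies DONE exactly if it has acquired the correct output.

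We define a procedure $\mathrm{Jump}_h(x)$, where $x$ is the source or a worker that has replied DONE. It either fails or returns a worker that has replied DONE for the task $m^h$ positions further on. $\mathrm{Jump}_0(x)$ samples one worker for the next task and returns it if it replies DONE.

For $h\ge1$, $\mathrm{Jump}_h(x)$ makes up to $\lceil1/g\rceil$ attempts. An attempt starts with $y=x$ and has two phases:

1. Replace $y$ by $\mathrm{Jump}_{h-1}(y)$, $m$ times.
2. Replace $y$ by a new worker that is asked to copy the output of $y$, $\ell$ times.

Replaced workers other than $x$ are released at once. If a call fails or a copying worker does not reply DONE, the attempt is abandoned and the workers it sampled are released. The first completed attempt returns its last worker.

By induction on $h\ge1$, $\mathrm{Jump}_h(x)$ keeps at most $h$ workers besides $x$ between rounds. Its duration satisfies $T_0=1$ and $T_h\le\lceil1/g\rceil(mT_{h-1}+\ell)$, so $T_k=e^{O(km)}$.

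We claim that, if $x$ is honest or the source, $\mathrm{Jump}_h(x)$ returns an honest worker with probability at least $\gamma$, given any past. This is clear for $h=0$. For $h\ge1$, consider one attempt. Let $H_i$ and $A_i$ be the probabilities that it completes phase 1 and $i$ copying steps with $y$ honest and adversarial, respectively. Then
$$H_0\ge\gamma^m,\qquad H_{i+1}\ge(1-\beta)H_i,\qquad A_{i+1}\le\beta(H_i+A_i).$$
Hence $H_\ell\ge g$. Also $A_{i+1}/H_{i+1}\le\theta(1+A_i/H_i)$, which gives
$$\frac{A_\ell}{H_\ell}\le\frac\theta{1-\theta}+\theta^\ell\gamma^{-m}\le\frac1{1-\theta}.$$
Some attempt is completed with probability at least $1-1/e>1/2$. A completed attempt ends with an honest worker with probability at least $(1-\theta)/2$. This proves the claim.

The supervisor repeats $\mathrm{Jump}_k$ from the source until the target accepts the output of the returned worker. The expected number of repetitions is at most $1/\gamma$. ∎

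This completes the proof of Theorem 1. For constant $\beta$, part (a) shows that linear expected runtime requires $k=\Omega(\log n)$, and quorums attain this.

The path scheduler of [1] attains it too, if every worker is released $C\log n$ rounds after it was sampled. That scheduler advances on DONE, rolls back one task on REJECT, and resamples on silence. Suppose that $\ell$ rounds lie between a worker's DONE and a request for its output. These rounds contain equally many advances and rollbacks. So at least $\ell/2$ of them end in a rollback or silence, and each of those discards a different adversarial worker sampled in these rounds. For $\beta\le1/12$, this has probability $e^{-\Omega(\ell)}$ by a Chernoff bound, and the scheduler needs $O(n)$ rounds with high probability [1, Theorem 1]. By a union bound, for large $C$ the early release leaves its execution unchanged with high probability.

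## 3 The Case of Arbitrary DAGs

Theorem 1 leaves open whether a scheduler could use large storage only occasionally. The next theorem rules this out, and it adds up over disjoint parts of the graph.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\beta\in(0,1)$, and let the task graph contain vertex-disjoint paths with $L_1,L_2,\dots$ tasks. Consider a scheduler that satisfies (O) and (S) and terminates with probability at least $1/2$ under every adversary. Under some adversary, its expected standby time is at least*
$$\frac{c}{\log(2/\beta)}\sum_i L_i\log L_i .$$

*Proof.* Fix one of the paths $P$, with $L\ge2$ tasks, and let $\kappa=\log L/(1000\log(2/\beta))$. We classify each round by the number $h$ of $P$-workers at its end. Rounds with $h=0$ are void. A round has *class* 0 if $h>\kappa$, and class $i\ge1$ if $\kappa/2^i<h\le2\kappa/2^i$. A class $i\ge1$ can occur only if $2^i\le2\kappa$.

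For each such $i$, the adversary plays a separate erasure game. Its steps are the rounds of class $i$, and its tokens are the $P$-workers present at the ends of these rounds. Its parameters are
$$k_i=2\kappa/2^i,\qquad \beta_i=\beta/2^i,\qquad K_i=400i,$$
and $N_i$ is the largest power of two that is at most $L/2^{i+2}$.

If any game exists, then $\kappa\ge1$ and $L\ge2^{1000}$. Hence $N_i\ge L/2^{i+3}\ge L/(16\kappa)\ge\sqrt L$. The hypothesis of Lemma 3 holds because
$$32k_i\log\frac{eK_i}{\beta_i}=\frac{64\kappa}{2^i}\log\frac{400e\,i\,2^i}{\beta}\le384\,\kappa\log\frac2\beta\le\log N_i .$$

The adversary runs the games of all paths simultaneously, with independent colors and coins. A worker takes part only in the games of one path, and $\sum_i\beta_i\le\beta$. So it can be arranged that every worker that is corrupt in one of its games is adversarial. Once the randomness of all other games is fixed, the rest of the system acts as a player in game $i$, with crashes caused by other games counting as discards. Lemma 3 therefore applies to each game.

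An erasure in game $i$ from step $t_0$ crashes every $P$-worker that acquired its output in or after the round of step $t_0$. Erased steps are thus void rounds. As long as game $i$ has not been won, fewer than $N_i$ rounds of class $i$ are non-void, and $\sum_iN_i\le L/4$. By Lemma 4, termination requires $L-1\ge L/2$ non-void rounds. So it implies that some game is won or that at least $L/4$ rounds have class 0. Call the latter event $F$.

Each step of game $i$ contributes at least $\kappa/2^i$ to the standby time of the $P$-workers. The expectation of this standby time is therefore at least
$$\frac{\kappa L}4\Pr[F]+\sum_i\frac\kappa{2^i}\cdot\frac{N_i}6\,e^{2i}\Pr[\text{game $i$ is won}]\ \ge\ \frac{\kappa L}{48}\Pr[\text{termination}]\ \ge\ \frac{\kappa L}{96},$$
where we used $e^{2i}\ge4^i$. Summing over the paths proves the theorem. ∎

Suppose that a leveled network can be partitioned into paths with $n^{\Omega(1)}$ tasks each. For constant $\beta$, its optimal expected standby time is then $\Theta(n\log n)$, compared with $O(n)$ without faults. A scheduler that samples only $O(n)$ workers must keep them for $\Omega(\log n)$ rounds on average.

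## 4 Supervised Stencil Computations

On a path, the extra storage is small in absolute terms. We now consider a wide graph, on which saving storage has much more severe consequences.

The *stencil graph* $G_w$ has span $D=w^3$ and tasks $(\ell,j)$, with *level* $\ell\in\{0,\dots,D\}$ and *column* $j\in\mathbb Z_w$. For $\ell<D$, task $(\ell,j)$ has edges to $(\ell+1,j)$ and $(\ell+1,j+1)$. This is the dependency graph of a two-point difference scheme on a ring. It has $n=w(w^3+1)$ tasks and in- and outdegree at most 2. Without faults, it is executed level by level with storage $w$.

Fix the final task $z=(D,0)$, and consider the time before $z$ is first executed. A path is *free* if no output of any of its tasks is stored. The *front* $\varphi$ is the smallest level of a task that has a free path to $z$. Initially, $\varphi=0$.

**Lemma 6.** *Suppose that (O) holds and at most $rw$ outputs are stored, where $r$ is an integer.*

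*(a) If a path is free at the start of a round, only its first task can be executed in that round. The rest of the path stays free, and so does the first task unless it is executed. In particular, $\varphi$ grows by at most 1 per round, and $z$ cannot be executed in a round that starts with $\varphi<D$.*

*(b) Suppose that a column stores nothing in the levels $a,\dots,a'$, where $\max\{a,\varphi\}+(rw+1)w\le a'\le D$. Then its task in level $a$ has a free path to $z$, so $\varphi\le a$.*

*Proof.* Part (a) is immediate from (O).

For (b), the levels from $\max\{a,\varphi\}$ to $a'$ contain $rw+1$ disjoint groups of $w$ consecutive levels. One group stores nothing. Every task in its first level has a path to every task in its last level. Follow the column from level $a$ to this group, cross inside the group to a free path witnessing $\varphi$, and follow that path to $z$. ∎

### 4.1 Single-Assignment Setting

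**Theorem 3.** *Let $\beta\in(0,1)$ be a constant, let $w$ be sufficiently large, and let*
$$r=\Big\lfloor\frac{\ln w}{12\ln(e/\beta)}\Big\rfloor .$$
*There is an adversary under which every scheduler for $G_w$ that satisfies (O) and (S) and has storage $rw$ terminates within $e^{\sqrt w}$ rounds with probability at most $e^{-\sqrt w}$.*

The adversary will attack a part of the graph only after forcing the supervisor to replace most of the workers that saw earlier attacks there.

Let $J=4r$, so that $2^J\le(e/\beta)^{4r}\le w^{1/3}$. Starting at level 0, form $2^J$ consecutive *zones* of $(rw+1)w+2$ levels each. For large $w$, they all lie below level $D$. Arrange them as the leaves of a complete binary tree. A *region* of height $h$ is the union of the zones under a tree node of height $h$. For $h\ge1$, a region $R$ has an earlier half $R_0$ and a later half $R_1$. Let $\min R$ be the first level of $R$, and let $\mathrm{load}(R)$ be the number of workers that store outputs in $R$.

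**Attack($R$).** A worker that stores an output in $R$ is *old* if it already stored it during an earlier attack on $R$. A column is *eligible* if at most $4r$ workers store its outputs within $R$ and none of them is old. For each eligible column, the adversary tests a new trap on these workers, where $X_x$ indicates that worker $x$ is adversarial. It crashes the workers of all positive tests. The attack *succeeds* if some test is positive.

**Guard($R$).** If $R$ is a zone, wait. Otherwise, repeat the sequence Guard($R_0$), Guard($R_1$), Attack($R$). A call on a region $R$ of height $h$ returns when a round ends with $\mathrm{load}(R)\ge(h+1)w/4$. If several active calls meet their conditions, the outermost one returns and the calls nested in it are cancelled.

Only waiting takes time, so exactly one zone is guarded in each round, and at most one attack follows each round. The adversary calls Guard on the root region. That call never returns, because $(J+1)w/4>rw$.

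**Lemma 7.** *As long as all previous attacks have succeeded:*

*(a) every call Guard($R$) starts with $\varphi\le\min R$ and $\mathrm{load}(R)<w/4$;*

*(b) every round starts with $\varphi\le\min Z$, where $Z$ is the guarded zone;*

*(c) every attack finds fewer than $w/2$ old workers in its region.*

*Proof.* We use induction on time. Property (a) holds for the first call and passes from a call on $R$ to its first call on $R_0$. It implies (b) whenever a zone becomes guarded.

Consider the end of a round. By (b) and Lemma 6(a), $\varphi\le\min Z+1$. If no call returns, then $\mathrm{load}(Z)<w/4$. Some column then stores nothing in $Z$, and Lemma 6(b) gives $\varphi\le\min Z$.

Otherwise, a call on one half of a region $R$ of some height $h$ returns, while Guard($R$) does not. That half has load at least $hw/4$, and $R$ has load less than $(h+1)w/4$. So the other half has load less than $w/4$.

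If the call on $R_0$ returned, then $Z\subseteq R_0$ and $\varphi\le\min R_1$. Thus (a) holds for the call on $R_1$.

If the call on $R_1$ returned, Attack($R$) follows. Fewer than $w/4$ workers store outputs in $R_0$. Every old worker in $R_1$ was present when the last call on $R_1$ began, and by (a) there were fewer than $w/4$ such workers. This proves (c). If the attack succeeds, some column stores nothing in $R$. Since $Z\subseteq R$ and $\varphi\le\min Z+1$, Lemma 6(b) gives $\varphi\le\min R$. Thus (a) holds for the next call on $R_0$. ∎

**Lemma 8.** *Given any results of the earlier tests under which all earlier attacks succeeded, an attack fails with probability at most $e^{-2\sqrt w}$.*

*Proof.* The earlier results determine the execution so far. Fewer than $w/4$ columns have more than $4r$ stored outputs. Together with Lemma 7(c), this leaves at least $w/4$ eligible columns.

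A worker is tested at most once per region containing its task, because it is old for that region afterwards. It therefore occurs in at most $J$ earlier tests. If it is still present, all of them were negative. By Lemma 1, the indicators $X_x$ of the present workers dominate independent bits with mean $\beta/e$.

The eligible columns have disjoint sets of workers and new coins. Hence, for large $w$, the attack fails with probability at most
$$\Big(1-\frac{(\beta/e)^{4r}}{J+1}\Big)^{w/4}\le\exp\Big(-\frac{w^{2/3}}{4(J+1)}\Big)\le e^{-2\sqrt w}.\qquad∎$$

By a union bound, all attacks in the first $e^{\sqrt w}$ rounds succeed with probability at least $1-e^{-\sqrt w}$. In that case, Lemmas 7(b) and 6(a) show that $z$ is not executed in these rounds. This proves Theorem 3.

### 4.2 Reusable-Worker Setting

We now drop (S). The supervisor may keep a worker indefinitely and give it new tasks, and workers may discard outputs. An honest worker, once identified, then stays useful forever. Some limit on its memory is needed, since otherwise it could store a whole level and act as a classical master.

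**Theorem 4.** *Let $\beta\in(0,1)$, let $w$ be sufficiently large, and let $b\ge1$ and $1\le r\le w/10$ be integers. Consider schedulers for $G_w$ that satisfy (O), have storage $rw$, let each worker store at most $b$ outputs between rounds, and terminate with probability 1. Put*
$$\mu=\frac{\beta^r\,w}{b(r+1)} .$$

*(a) Under some adversary, every such scheduler needs at least $\mu\lfloor D/2\rfloor$ rounds and $\mu n/9$ task executions in expectation.*

*(b) If $r\ge\log_{1/\beta}(2w)$, then some such scheduler with $b=1$ needs $O(D)$ rounds and $O(rn)$ task executions in expectation under every adversary.*

*Proof.* For (b), assign a permanent quorum of $r$ workers to each column and process one level per round. Each member requests its second input from all members of the neighboring quorum, executes its task, and discards its previous output. The run succeeds if every quorum contains an honest worker, which happens with probability at least $1-w\beta^r\ge1/2$. Otherwise, the supervisor repeats it with new workers.

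For (a), the adversary looks at the type of a worker only during an *inspection*. In an inspection, it chooses a column with at most $r$ stored outputs, none of them held by a worker previously found honest. It looks at the holders one by one and stops at the first honest one. If there is none, the inspection *succeeds* and all holders crash.

The execution so far does not depend on the types that have not been looked at. So each inspection succeeds with conditional probability at least $\beta^r$.

The adversary makes $M=\lceil w/(b(r+1))\rceil$ inspections in total. Each finds at most one honest worker. Before any inspection, the workers found honest therefore hold outputs in at most $(M-1)b<w/(r+1)$ columns. More than $rw/(r+1)$ columns remain, and one of them has at most $r$ stored outputs. Thus a suitable column always exists.

Let $H=\lfloor D/2\rfloor$. Whenever a round ends with $\varphi=H$, the adversary inspects columns until it succeeds or has used all $M$ inspections. Since $D\ge H+(rw+1)w$, Lemma 6(b) shows that a success resets $\varphi$ to 0. By Lemma 6(a), every terminating execution contains all $M$ inspections. The expected number of successes is therefore at least $M\beta^r\ge\mu$.

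After each success, $\varphi$ has to return to $H$, which takes at least $H$ rounds. It remains to count the task executions in these rounds.

At the time of the success, the levels below $H$ contain at least $\lfloor H/(2w)\rfloor-rw\ge w^2/8$ disjoint groups of $2w$ consecutive levels that store nothing. Each of the $w^2$ tasks in the first half of such a group has a free path to the emptied column inside the group. By Lemma 6(b), it also has a free path to $z$. This path stays free until the task is executed, so the task must be executed before $\varphi$ returns to $H$. This gives at least $w^4/8\ge n/9$ executions per success. ∎

For constant $\beta$ and $b=1$, the smallest $r$ that permits $O(D)$ expected rounds is thus $\log_{1/\beta}w\pm O(\log\log w)$. More generally, for every constant $\delta>0$ and $b\le w^{1-\delta}$, a constant overhead in runtime or work requires a storage overhead of $\Omega(\log n)$.

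## 5 Conclusion

With opaque outputs, supervised scheduling cannot in general avoid the logarithmic storage overhead of quorums. Going sufficiently far below it costs exponential time if every worker serves one task, and a polynomial factor if workers with small memory are reused.

Several questions remain open. Our bounds for paths determine the runtime only on a doubly logarithmic scale. In particular, they place the storage needed for polynomial runtime between $\Omega(\log n/\log\log n)$ and $O(\log n)$. The constant in Theorem 3 does not match that of the quorum scheduler. Finally, our results show that constant overhead in all resources on general task graphs requires leaving the model studied here, for example by verifiably encoding several outputs together. We do not know whether that can be done while keeping the supervisor lightweight.
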